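# Local Harmonic Components and Graph Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graphical games of bounded degree, with boundedly many actions and utilities in $[0,1]$, whose harmonic component involves few players. Suppose that the number of players at distance $r$ from these is $O(e^{\lambda r})$. If $\varepsilon>e^\lambda-1$, we show that changing the strategies of boundedly many players turns any maximizer of the potential into an $\varepsilon$-well-supported equilibrium, and that an $\varepsilon$-well-supported equilibrium can be found in polynomial time. For pairwise-separable games with two actions, $\varepsilon>\tanh(\lambda/2)$ suffices. We then construct games showing that the latter bound is asymptotically optimal as $\lambda\to0$: at accuracy $(1/2-o(1))\lambda$, locality fails and finding a well-supported equilibrium is PPAD-complete.

## 1. Introduction

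In a graphical game (Kearns et al., 2001), a network specifies whose actions can affect each player. Like every finite game, it splits into a non-strategic, a potential and a harmonic component (Candogan et al., 2011). Arditti et al. (2020, 2024) proved that this decomposition is local: the only new links in the components join players with a common neighbour. In particular, if one player of a potential game is given an arbitrary utility on her neighbourhood, the harmonic component stays inside that neighbourhood. Arditti et al. (2020) illustrate this with a public good player in a majority game, and propose their techniques as a way to study the equilibria of perturbed potential games.

It is not clear that locality of the decomposition should carry over to equilibria. The theory of near-potential games (Candogan et al., 2013) gives an error of the order of the size of the perturbation, however few players it affects. Babichenko and Tamuz (2016) bound the number of moves of a player along improvement paths on slowly growing graphs, but they need an exact potential. Once a harmonic component is present, improvement paths may cycle and equilibria may have to be mixed.

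In this paper we show that the answer depends on the exponential rate $\lambda$ at which the graph grows away from the harmonic component. We consider $\varepsilon$-well-supported equilibria of games with bounded degree, boundedly many actions and utilities in $[0,1]$.

Our main result, Theorem 1, is a lower bound. For small $\lambda$ and $\varepsilon=(1/2-o(1))\lambda$, we build two-action pairwise-separable games whose harmonic component is a single link, and in which every equilibrium differs from every maximizer of the potential at a constant fraction of the players. Finding an equilibrium in this class is PPAD-complete.

Theorem 2 shows that the constant $1/2$ is optimal. For $\varepsilon>\tanh(\lambda/2)$, only boundedly many players have to change strategy, and an equilibrium can be found in polynomial time. The same holds for general graphical games when $\varepsilon>e^\lambda-1$. The harmonic component is not assumed to be small in norm.

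Hardness at constant accuracy is known for pairwise-separable games with unrestricted harmonic component (Rubinstein, 2018; Deligkas et al., 2022), and our reduction starts from it. Closer to potential games, a team facing one adversary admits a fully polynomial approximation scheme (Anagnostides et al., 2023), while two-team zero-sum games are PPAD-hard at inverse polynomial accuracy (Anagnostides et al., 2026; Bernasconi et al., 2026). These results do not relate the attainable accuracy to the growth of the graph.

## 2. Graphical games and their harmonic support

### 2.1 Graph-theoretic notation

Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are finite and undirected; a directed graph is first symmetrized. The set of neighbours of $i$ is $\mathcal N_i$. Given $\mathcal D\subseteq\mathcal V$, let $\mathcal L_r$ be the set of nodes at distance $r$ from $\mathcal D$, and let $\mathcal B_r=\mathcal L_0\cup\dots\cup\mathcal L_r$. We say that $\mathcal G$ has *$(C,\lambda)$-growth from $\mathcal D$* if
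$$|\mathcal L_r|\le Ce^{\lambda r},\qquad r\ge0 .$$

### 2.2 Graphical games

In a $\mathcal G$-game $u$, player $i$ has a finite action set $\mathcal A_i$ and a utility $u_i$ depending only on her own action and those of $\mathcal N_i$. The games whose equilibria we study have utilities in $[0,1]$. Functions of action profiles are extended to mixed profiles by taking expectations. For such a function $g$ and $a,b\in\mathcal A_i$, put
$$\Delta_i^{ab}g(x)=g(b,x_{-i})-g(a,x_{-i}).$$
With $\|\cdot\|$ denoting total variation distance,
$$|\Delta_i^{ab}u_i(x)-\Delta_i^{ab}u_i(x')|\le2\sum_{j\in\mathcal N_i}\|x_j-x'_j\|. \tag{1}$$

A mixed profile $x$ is an *$\varepsilon$-equilibrium* if $\Delta_i^{ab}u_i(x)\le\varepsilon$ for all $i,a,b$ with $x_i(a)>0$. Thus all our approximate equilibria are well-supported.

### 2.3 Decomposition

Every game can be written uniquely as $u=u_{\mathcal N}+u_{\mathcal P}+u_{\mathcal H}$ (Candogan et al., 2011). In $u_{\mathcal N}$, no utility depends on its owner's action. The other two components are normalized, meaning that each utility sums to zero over its owner's actions. The game $u_{\mathcal P}$ has an exact potential $\phi$, and $\sum_i|\mathcal A_i|(u_{\mathcal H})_i=0$.

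The *harmonic support* of $u$ is $\mathcal D=\{i:(u_{\mathcal H})_i\ne0\}$. It satisfies
$$\Delta_i^{ab}u_i=\Delta_i^{ab}\phi,\qquad i\notin\mathcal D. \tag{2}$$
We denote by $\Gamma(\lambda,C,d,q)$ the class of games with utilities in $[0,1]$ and at most $q$ actions per player, on graphs with maximum degree at most $d$ and $(C,\lambda)$-growth from $\mathcal D$. In algorithmic statements the input consists of $\mathcal G$, $\mathcal D$ and rational utility tables. All other parameters are fixed.

A *binary pairwise game* has $\mathcal A_i=\{-1,1\}$ and $u_i=\frac12(1+x_if_i(x))$, where
$$f_i(x)=\theta_i+\sum_{j\in\mathcal N_i}W_{ij}x_j,\qquad|\theta_i|+\sum_j|W_{ij}|\le1. \tag{3}$$
Up to strategic equivalence, these are all the two-action pairwise-separable games with utilities in $[0,1]$. Their decomposition is given by
$$(u_{\mathcal H})_i=\frac14\sum_j(W_{ij}-W_{ji})x_ix_j,\qquad
\phi=\frac12\sum_i\theta_ix_i+\frac14\sum_{\{i,j\}}(W_{ij}+W_{ji})x_ix_j. \tag{4}$$
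If mixed strategies are identified with their means $x_i\in[-1,1]$, then $x$ is an $\varepsilon$-equilibrium exactly when, for all $i$,
$$|f_i(x)|>\varepsilon\ \Longrightarrow\ x_i=\operatorname{sgn}f_i(x). \tag{5}$$

## 3. Growth and locality of equilibria

We first state the lower bound.

**Theorem 1.** *For every $\gamma\in(0,1/2)$ there are $d$ and $\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0]$ there are $C,c>0$ such that, with $\varepsilon=(1/2-\gamma)\lambda$, the following hold for the class of binary pairwise games in $\Gamma(\lambda,C,d,2)$ with $|\mathcal D|=2$:*

- *(i) the class contains arbitrarily large games in which every $\varepsilon$-equilibrium differs from every maximizer of $\phi$ in the strategies of at least $c|\mathcal V|$ players;*
- *(ii) finding an $\varepsilon$-equilibrium is PPAD-complete.*

Both conclusions are reversed at a slightly larger $\varepsilon$.

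**Theorem 2.** *Fix $\lambda\geq0$, $C,d,q\geq1$ and $\varepsilon>e^\lambda-1$. There is $K$ such that, for games in $\Gamma(\lambda,C,d,q)$:*

- *(i) every pure maximizer of $\phi$ differs from some $\varepsilon$-equilibrium in the strategies of at most $K$ players;*
- *(ii) an $\varepsilon$-equilibrium can be found in polynomial time.*

*For binary pairwise games it is enough that $\varepsilon>\tanh(\lambda/2)$.*

Let $\varepsilon^*(\lambda)$ be the infimum of the $\varepsilon$ such that, for all $C$ and $d$, conclusion (i) of Theorem 2 holds for binary pairwise games with some $K$. The two theorems determine it to first order, without any complexity assumption.

**Corollary 3.** $\varepsilon^*(\lambda)=(1/2+o(1))\lambda$ *as* $\lambda\to0$.

A graph of polynomial growth satisfies the growth condition for every $\lambda>0$, which gives the following.

**Corollary 4.** *Consider games on finite subgraphs of a fixed lattice $\mathbb Z^k$, with utilities in $[0,1]$, boundedly many actions and harmonic support of bounded size. Both conclusions of Theorem 2 hold for every fixed $\varepsilon>0$.*

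The rest of this section proves Theorem 2. Theorem 1 is proved in Section 4.

### 3.1 Tilting the potential

We give more weight to the players close to $\mathcal D$. The idea of discounting a potential by distance is due to Babichenko and Tamuz (2016).

**Lemma 5.** *Let $t>1$ and let $R\ge1$ be an integer. Put $\varepsilon_0=t-1$, or $\varepsilon_0=(t-1)/(t+1)$ for a binary pairwise game. There are a function $\Psi$ of the action profile and weights $w_i\ge1$, $i\notin\mathcal D$, such that:*

- *$\Psi-\phi$ depends only on the actions in $\mathcal B_R$;*
- *$w_i\ge t^{R-1}$ for $i\in\mathcal L_1$;*
- *$|\Delta_i^{ab}\Psi/w_i-\Delta_i^{ab}u_i|\le\varepsilon_0$ for all $i\notin\mathcal D$ and $a,b\in\mathcal A_i$.*

*Proof.* Take $w_i=1$ outside $\mathcal B_R$. For these players the third property follows from the first and (2).

In the general case, fix an action profile $o$ and set
$$\Psi(x)=\phi(x)+\sum_{r=1}^R(t-1)t^{R-r}\phi(x_{\mathcal B_r},o_{\mathcal V\setminus\mathcal B_r}).$$
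Let $i\in\mathcal L_s$, $1\le s\le R$. The terms with $r<s$ do not depend on $x_i$. By (2), the terms with $r>s$, together with $\phi(x)$, contribute $t^{R-s}\Delta_i^{ab}u_i(x)$ to $\Delta_i^{ab}\Psi(x)$. The term $r=s$ contributes at most $(t-1)t^{R-s}$ in absolute value. So $w_i=t^{R-s}$ works.

In the binary pairwise case, multiply each monomial of $\phi$ in (4) by $t^{\max\{R+1-s,0\}}$, where $s$ is the largest distance of one of its players from $\mathcal D$. Let $i\in\mathcal L_s$, $1\le s\le R$. The monomials containing $x_i$ add up to $\frac12x_if_i$, and each is multiplied by $t^{R-s}$ or $t^{R+1-s}$. For $w_i=\frac12(1+t)t^{R-s}$, these factors equal $(1\pm\varepsilon_0)w_i$. The claim follows from (3). ∎

### 3.2 Proof of Theorem 2

We let the players outside $\mathcal D$ increase $\Psi$, and use Brouwer's theorem to find a run that ends where it began on $\mathcal B_R$. Such a run gains little potential, so the heavily weighted neighbours of $\mathcal D$ hardly move during it.

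*Parameters.* Choose $t>e^\lambda$ with $\varepsilon_0<\varepsilon$, and put $\delta=\frac13\min\{1,\varepsilon-\varepsilon_0\}$. Choose $R\ge1$ so large that
$$M:=\frac{2Ce^{\lambda R}+2}{\delta}\quad\text{satisfies}\quad Mt^{1-R}\le\delta. \tag{6}$$
Put $\xi=\delta/(4dq)$ and $k=\lceil(M+2)^2\rceil$.

Call an action profile $x^*$ *stable* if changing the actions of at most $k$ players outside $\mathcal D$ never increases $\phi$ by more than $1$. Maximizers of $\phi$ are stable. We prove (i) for every stable $x^*$. Write $\mathcal B=\mathcal B_R$ and $\mathcal O=\mathcal V\setminus\mathcal B$.

*A continuous process.* Given a mixed profile $y$ on $\mathcal B$, start from $x^0=(y,x^*_{\mathcal O})$ with a budget of $M+1$. For $i\notin\mathcal D$ and distinct $a,b\in\mathcal A_i$, the step $(i,a,b)$ at the current profile $x$ moves probability
$$\min\Big\{x_i(a),\ \big(\Delta_i^{ab}\Psi(x)/w_i-\delta\big)_+,\ \text{remaining budget}\Big\} \tag{7}$$
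from $a$ to $b$, and deducts this amount from the budget. A *sweep* performs all the steps once, in a fixed order. Let $x^1$ be the profile after $\lceil M/\xi\rceil$ sweeps. It depends continuously on $y$.

Define a map $y\mapsto y'$ as follows. For $i\in\mathcal B\setminus\mathcal D$, let $y'_i=x^1_i$. For $i\in\mathcal D$, let $y_i'$ be the Euclidean projection of $y_i+(u_i(a,x^0_{-i}))_{a\in\mathcal A_i}$ on the simplex. By Brouwer's theorem this map has a fixed point, and we consider the process started there. Then $x^1$ and $x^0$ agree on $\mathcal B$, and every player of $\mathcal D$ plays a best response at $x^0$.

*The process moves little.* Let $\mu_i$ be the total probability moved by player $i$. Since $\Psi$ is affine in each strategy, (7) and Lemma 5 give
$$\delta\sum_{i\notin\mathcal D}w_i\mu_i\le\Psi(x^1)-\Psi(x^0)=\phi(x^1)-\phi(x^0). \tag{8}$$

Let $v$ and $z$ be action profiles on $\mathcal B$ and $\mathcal O$. By (2), $\phi(v,z)-\phi(v,x^*_{\mathcal O})$ is a sum of utility differences of players in $\mathcal O$. It therefore depends on $v$ only through the actions in $\mathcal L_R$. Changing one of these actions alters it by at most $2$, again by (2). Hence
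$$\phi(v,z)-\phi(v,x^*_{\mathcal O})\le2|\mathcal L_R|+\phi(x^*_{\mathcal B},z)-\phi(x^*).$$
Suppose that $z$ and $x^*_{\mathcal O}$ differ in $Z$ entries. The last difference is at most $1$ if $Z\le k$, and at most $Z\le Z^2/k$ otherwise.

Under $x^1$, the number $Z$ is a sum of independent Bernoulli variables, and its mean is at most the budget $M+1$. So $\mathbb EZ^2\le k$, and the right side of (8) is at most $2|\mathcal L_R|+2\le\delta M$. By (6),
$$\sum_{i\notin\mathcal D}\mu_i\le M,\qquad\sum_{i\in\mathcal L_1}\mu_i\le\delta. \tag{9}$$
In particular, the remaining budget is always at least $1$ and can be omitted from (7).

*Extracting an equilibrium.* Some sweep moves total probability at most $\xi$. Let $x$ be the profile at its start.

Suppose that $i\notin\mathcal D$ and $x_i(a)>2\xi$. When step $(i,a,b)$ of this sweep is performed, $a$ has probability greater than $\xi$. So at that moment $\Delta_i^{ab}\Psi/w_i\le\delta+\xi$. By Lemma 5 and (1),
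$$\Delta_i^{ab}u_i(x)\le\varepsilon_0+\delta+3\xi\le\varepsilon_0+2\delta .$$
If instead $i\in\mathcal D$ and $x_i(a)>0$, then $a$ is a best response at $x^0$. So $\Delta_i^{ab}u_i(x)\le2\delta$ by (1) and (9).

Now let each player transfer all probabilities not exceeding $2\xi$ to one of her most likely actions, which has probability at least $1/q>2\xi$. By (1), each gain changes by at most $4dq\xi=\delta$. The result is an $\varepsilon$-equilibrium. A player $i\in\mathcal O$ with $\mu_i\le2\xi$ plays $x_i^*$ in it. This proves (i), with
$$K=\sum_{r=0}^RCe^{\lambda r}+\frac M{2\xi}.$$

*The algorithm.* Apply the above with a slightly smaller admissible $\varepsilon$. Fix the actions in $\mathcal D$. By (2), differences of $\phi$ can then be computed from the utilities, and $\phi$ varies by at most $|\mathcal V|$. So a stable profile is reached after at most $|\mathcal V|$ improvements, each found by exhaustive search.

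Next try all sets of at most $K$ players, and all their mixed strategies on a fixed, sufficiently fine grid. By (1), rounding the equilibrium obtained above to the grid, without enlarging supports, gives a valid candidate. This proves (ii). ∎

## 4. An example at the threshold

We now prove Theorem 1. Starting from a *source game*, we build a game with one harmonic link whose equilibria encode equilibria of the source. We use the following result.

**Theorem 6** (Deligkas et al., 2022). *There is a constant $d_0$ such that finding a $1/10$-equilibrium of a binary pairwise game of maximum degree at most $d_0$ is PPAD-hard.*

Their result holds for every constant below $1/3$.

The harmonic link forces a variable $b$ to copy the sign of a variable $a$, while exerting almost no influence on $a$. We show that potential interactions turn one such one-way constraint into two. Iterating along a binary tree gives one constraint for each source player. Long wires between the levels of the tree then reduce the growth rate to $\lambda$.

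Fix a perfect square $G\ge d_0$, and put
$$\Lambda=10^8G,\qquad m=10^6\Lambda G,\qquad\kappa=\lfloor\ln G\rfloor .$$
We take $G$ so large that
$$\frac{\kappa}{2\ln(2\Lambda)}>\frac12-\gamma. \tag{10}$$

### 4.1 A potential that duplicates a one-way constraint

The following use of fast rotations is modelled on the spirals of Nash (1954). For $z=(a,b,a_1,b_1,a_2,b_2)\in[-1,1]^6$, let
$$U_1=\frac{\sin mb_1}{10},\quad U_2=\frac{\sin mb_2}{100},\quad V_1=-100a_1\cos mb_1,\quad V_2=-10a_2\cos mb_2 .$$
Define the *tracking error* $E=b-U_1-U_2$ and the function
$$\psi(z)=-aE+b(V_1+V_2)-U_1V_2-\tfrac12U_1V_1-\tfrac12U_2V_2 .$$

**Lemma 7.** *On $[-1,1]^6$ we have $|\psi|\le118$ and $\partial_a\psi=-E$. The derivatives with respect to $b$, $a_1$ and $a_2$ have absolute value at most $111$. If $|E|\le10^{-3}$, $s\in\{-1,1\}$ and $sa_i\ge0.9$, then $s\,\partial_{b_i}\psi\ge m/50$.*

*Proof.* The first two sentences are immediate from the definition. Let a prime on $U_i$ or $V_i$ denote $m^{-1}\partial_{b_i}$. Then $U_1V_1'-U_1'V_1=10a_1$ and $U_2V_2'-U_2'V_2=a_2/10$. Differentiating and substituting $b=E+U_1+U_2$ gives
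$$\begin{aligned}
m^{-1}\partial_{b_1}\psi&=5a_1+(a-V_2)U_1'+(E+U_2)V_1',\\
m^{-1}\partial_{b_2}\psi&=a_2/20+aU_2'+EV_2' .
\end{aligned}$$
If $|E|\le10^{-3}$, the last two terms have total absolute value at most $2.2$ in the first line and $0.02$ in the second. ∎

To obtain pairwise interactions we add hidden variables, as in the representation of functions by restricted Boltzmann machines (Martens et al., 2013).

**Lemma 8.** *There are $\eta\in(0,10^{-5}]$ and a rational polynomial*
$$P(z,h)=Q(z)+\sum_{l=1}^Ih_lT_l(z),$$
*with $Q$ quadratic, $Q(0)=0$ and the $T_l$ affine, that have the following property. If $(z,h)\in[-1,1]^{6+I}$ satisfies*
$$|T_l(z)|>\eta\ \Longrightarrow\ h_l\operatorname{sgn}T_l(z)\ge1-\eta\qquad\text{for all }l, \tag{11}$$
*then $\|\nabla_zP(z,h)-\nabla\psi(z)\|_\infty\le10^{-5}$.*

*Proof.* By compactness it suffices to obtain the error $10^{-6}$ under (11) with $\eta=0$.

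Rational polynomials are dense in $C^1([-1,1]^6)$. Each is a finite sum of terms $p(\tau)$, where $p$ is a rational polynomial in one variable and $\tau=\langle v,z\rangle$ with $v$ rational and $\|v\|_1\le1$. So it suffices to treat one such term, with arbitrarily small error $\omega$.

Choose an integer $c$ such that $\chi(\tau)=p'(\tau)+c\tau$ is strictly increasing on $[-1,1]$. Choose a rational grid $-1=\tau_0<\tau_1<\dots$ ending at $1$, with increments $D_l=\chi(\tau_l)-\chi(\tau_{l-1})\le\omega$. Take
$$-\frac c2\tau^2+\chi(-1)\tau+\sum_{l\ge1}D_l\frac{1+h_l}2(\tau-\tau_l).$$
If $h_l=\operatorname{sgn}(\tau-\tau_l)$ whenever $\tau\ne\tau_l$, its derivative in $\tau$ is within $\omega$ of $-c\tau+\chi(\tau)=p'(\tau)$. ∎

### 4.2 Populations and wires

Let $\|P\|_1$ be the sum of the absolute values of the coefficients of $P$. Put
$$H=2\|P\|_1+10^4\Lambda G,\qquad\sigma=\frac{\eta^2}{4H},$$
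and fix a perfect square $N\ge3/\sigma$. All constants so far depend only on $\gamma$. Given $\lambda$, put
$$L=\lceil\ln(2\Lambda)/\lambda\rceil,\qquad t=1+\kappa/L,$$
so that $t^L\le G$. By (10), for all sufficiently small $\lambda$, the number $\varepsilon=(1/2-\gamma)\lambda$ satisfies
$$\varepsilon<\frac{t-1}{t+1}=\frac\kappa{2L+\kappa},\qquad\varepsilon<\frac\eta{2000N}<10^{-8}. \tag{12}$$
This defines $\lambda_0$.

We shall construct a multilinear quadratic polynomial $\Phi$ in the strategies of the players. There are two distinguished players $\alpha$ and $\beta$, and the game is given by
$$f_i=10^{-3}\partial_{x_i}\Phi\quad(i\ne\beta),\qquad f_\beta=10^{-3}\partial_{x_\beta}\Phi+\tfrac25x_\alpha. \tag{13}$$
By (4), its harmonic component is a matching pennies game between $\alpha$ and $\beta$, and $\phi=\Phi/2000+x_\alpha x_\beta/10$.

**Populations.** We represent a variable by the mean strategy of a population, a familiar device (see, e.g., Goldberg and Katzman, 2023). Expanders keep the degree bounded.

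For every perfect square $n$, there is an explicit $8$-regular multigraph on $n$ nodes whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Gabber and Galil, 1981; Hoory et al., 2006, Section 8). Take a fixed power of its normalized adjacency matrix whose nontrivial eigenvalues have absolute value at most $\sigma/3$. For $n\ge N$ the diagonal entries are at most $2\sigma/3$. Deleting them leaves a symmetric nonnegative matrix $A$, with row sums at most $1$ and boundedly many nonzero entries per row, such that
$$\|A-n^{-1}\mathbf 1\mathbf 1^{\top}\|_2\le\sigma. \tag{14}$$

Suppose that each variable $\zeta$ of a quadratic polynomial has a population of $n$ players, with strategy vector $x^\zeta$. The *lift* of the polynomial is obtained by replacing each monomial $\zeta$ with $\langle\mathbf 1,x^\zeta\rangle/N$, and each monomial $\zeta\zeta'$ with $\langle x^\zeta,Ax^{\zeta'}\rangle/N$. It is multilinear because $A$ has zero diagonal.

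For a member $i$ of a population, we call $N\partial_{x_i}\Phi$ her *push*. By (5), (12) and (13), in an $\varepsilon$-equilibrium she plays the sign of her push whenever its absolute value is at least $\eta/2$.

**Wires.** For $\rho\ge200$, put
$$c_r=(\rho+1000)t^{L-r}-1000\quad(1\le r\le L),\qquad c_0=2c_1 .$$
Thus $c_L=\rho$ and $c_0\le12\rho G$.

A *wire of strength $\rho$* from a set of players $X$ to a set $Y$ consists of $L$ layers of new players. Layer $r$ has $n_r=\lceil(c_{r-1}+c_r)/1000\rceil$ players and mean strategy $y_r$. Let $y_0$ and $y_{L+1}$ be the mean strategies of $X$ and $Y$. The wire contributes $\sum_{r=0}^Lc_ry_ry_{r+1}$ to $\Phi$, and its players appear in no other term.

**Lemma 9.** *In an $\varepsilon$-equilibrium, if $s\in\{-1,1\}$ and $sy_0\ge3/4$, then $y_L=s$.*

*Proof.* A player $i$ in layer $r$ has
$$f_i=\frac{c_{r-1}y_{r-1}+c_ry_{r+1}}{1000\,n_r}. \tag{15}$$
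For $r=1$ this gives $sf_i\ge(c_1/2)/(3c_1+1000)\ge1/16$, so $y_1=s$. If $r\ge2$ and $y_{r-1}=s$, then
$$sf_i\ge\frac{c_{r-1}-c_r}{c_{r-1}+c_r+2000}=\frac{t-1}{t+1}>\varepsilon,$$
so $y_r=s$. ∎

### 4.3 The game

Take a binary pairwise source game of degree at most $d_0$, and write $g_p$ for the function (3) of its player $p$. After adding isolated players, it has $2^{J+1}$ players. Take a complete binary tree with depths $0,\dots,J$. The polynomial $\Phi$ is the sum of the following terms.

1. *Cells.* Each node of depth $j$ carries a *cell*, with one population of $N\Lambda^j$ players for each variable of $P$. The cell contributes the lift of $P$. We use the name of a variable both for its population and for the mean strategy of that population.

2. *Wires.* Consider a cell of depth $j<J$ and its $i$-th child, $i=1,2$. Split the parent's populations $a_i,b_i$ into $\Lambda^j$ blocks of size $N$. Split the child's populations $a,b$ into $\Lambda^j$ blocks of size $N\Lambda$. Join corresponding blocks by wires of strength $200$ from $a$ to $a_i$, and by wires of strength $200\Lambda$ from $b_i$ to $b$.

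3. *Root.* Add $10^{-4}x_\alpha a+200x_\beta b$, where $a$ and $b$ are the means in the root cell.

4. *Source.* The cells of depth $J$ contain $2^{J+1}$ pairs $(a_i,b_i)$. Assign one pair to each source player $p$, and call it $(a^p,b^p)$. With $\mathbf b=(b^p)_p$, add the lift of $10^4\sum_pa^pg_p(\mathbf b)$.

Terms 2–4 contribute to the pushes as follows.

| Population | Contribution to the push |
|---|---|
| $a$ | at most $10^{-4}$ in absolute value |
| $b$ | $200y_L$ from the incoming wire, or $200x_\beta$ at the root |
| $a_1,a_2$ | $200y_L$ from the incoming wire, or the source term at depth $J$ |
| $b_1,b_2$ | at most $2400\Lambda G$ in absolute value |
| $h_l$ | none |

The absolute values of the coefficients of a push sum to at most $H\le N$. So (3) holds for population members. It holds for wire players by (15), and for $\alpha$ and $\beta$ by inspection. Block sizes, layer sizes and the number of nonzero entries in a row of $A$ are bounded in terms of $\gamma$, and hence so is the degree.

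The cells of depth $j$, together with the wires to their children, contain at most $C'(2\Lambda)^j$ players, where $C'$ depends on $\gamma$ and $\lambda$. All these players are at distance at least $jL$ from $\mathcal D=\{\alpha,\beta\}$. Therefore
$$|\mathcal L_r|\le2+2C'(2\Lambda)^{r/L}\le Ce^{\lambda r},\qquad C=2+2C'.$$
Likewise $|\mathcal V|\le C(2\Lambda)^J$. The game thus lies in $\Gamma(\lambda,C,d,2)$ and can be constructed in polynomial time.

### 4.4 Its equilibria

Fix an $\varepsilon$-equilibrium. For a member of population $\zeta$, compare the push she receives from the lifted terms 1 and 4 with the derivative in $\zeta$ of the underlying polynomials, evaluated at the population means. Call her *typical* if the two differ by at most $\eta/2$.

By (14), the absolute difference has average at most $H\sigma=\eta^2/4$ over the population. So at most a fraction $\eta/2$ of each population is not typical.

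If $|T_l(z)|>\eta$ in a cell, all typical members of $h_l$ play $\operatorname{sgn}T_l(z)$. Hence (11) holds in every cell. By Lemma 8, a typical member of one of the six populations in $z$ receives from the lifted terms a push within $10^{-4}$ of $\partial_\zeta\psi$ plus, at depth $J$, the derivative of the source polynomial.

Since $m/50=2\cdot10^4\Lambda G$, Lemma 7 and the table give, in every cell and for $s\in\{-1,1\}$,
$$|E|\le10^{-3}\ \text{ and }\ sa_i\ge0.9\ \Longrightarrow\ \text{all typical members of }b_i\text{ play }s. \tag{16}$$

**Proposition 10.** *Every cell has $|E|\le10^{-3}$. Moreover, for every source player $p$ and $s\in\{-1,1\}$,*
$$sg_p(\mathbf b)\ge1/20\ \Longrightarrow\ sb^p\ge1-\eta. \tag{17}$$

*Proof.* Suppose that some cell has $|E|>10^{-3}$. Take one of least depth and let $s=-\operatorname{sgn}E$. Since $\partial_a\psi=-E$, the push on each typical member of its population $a$ has sign $s$ and absolute value at least $8\cdot10^{-4}$. All these members therefore play $s$. We claim that at least $99\%$ of population $b$ receive the push $200s$ from terms 2 and 3.

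At the root, $sf_\alpha\ge10^{-7}(1-\eta)>\varepsilon$, so $x_\alpha=s$. Then $sf_\beta\ge1/5$, so $x_\beta=s$, and the claim holds.

Otherwise, the cell is the $i$-th child of a cell with $|E|\le10^{-3}$. A block of $a$ whose mean $y_0$ has $sy_0<3/4$ has more than one eighth of its members not typical. Such blocks form a fraction at most $4\eta<0.01$. By Lemma 9, at least $99\%$ of the parent's population $a_i$ receive the push $200s$ from their wire. Those among them who are typical play $s$, because $|\partial_{a_i}\psi|\le111$. So $sa_i\ge0.96$, and by (16) all typical members of the parent's population $b_i$ play $s$. The same count of blocks, applied to the wires from $b_i$ to $b$, proves the claim.

Since $|\partial_b\psi|\le111$, at least $98\%$ of population $b$ play $s$. Hence
$$sE=sb-s(U_1+U_2)\ge0.96-0.11>0,$$
contradicting the choice of $s$.

Finally, let $sg_p(\mathbf b)\ge1/20$. The push on a typical member of $a^p$, multiplied by $s$, is at least $500-112$. So $sa^p\ge1-\eta$, and (16) gives (17). ∎

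*Proof of Theorem 1.* For (ii), replace each $b^p$ with $|b^p|\ge1-\eta$ by its sign. By (3), each $g_p$ changes by at most $\eta$. By (5) and (17), the result is a $1/10$-equilibrium of the source game. Hardness follows from Theorem 6. Membership in PPAD holds for all graphical games of bounded degree (Daskalakis et al., 2009).

For (i), let the two source players assigned to each cell of depth $J$ play matching pennies, so that the source polynomial of that cell is
$$10^4(a_1b_2-a_2b_1).$$
Let $x$ be an $\varepsilon$-equilibrium. If $sb_2\ge1/20$, then (17) gives first $sb_1\ge1-\eta$ and then $-sb_2\ge1-\eta$, which is impossible. So $|b_2|<1/20$, and similarly $|b_1|<1/20$. The source polynomial of the cell is thus at most $10^3$.

In each cell of depth $J$, let all members of $a_1,b_1,b_2$ switch to $1$, and all members of $a_2$ switch to $-1$. Let the hidden populations switch to pure values maximizing $P$ at the new $z$. None of these players appears in terms 2 or 3. The source polynomial rises to $2\cdot10^4$.

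By Lemma 8, the gradient of $\max_hP(z,h)$ is within $10^{-5}$ of $\nabla\psi$ almost everywhere. As $|\psi|\le118$, the value of $P$ falls by at most $237$. By (14), the lifts of these two polynomials, divided by $\Lambda^J$, differ from their values at the means by less than $1$ in total.

Hence $\Phi$ rises by at least $10^4\Lambda^J$ for each of the $2^J$ cells. Every maximizer $x^*$ of $\phi$ therefore satisfies
$$\phi(x^*)-\phi(x)\ge5(2\Lambda)^J\ge5|\mathcal V|/C .$$
Changing one player's strategy alters $\phi$ by at most $1$. So (i) holds with $c=5/C$. ∎

## 5. Conclusion

For games of bounded degree with boundedly many actions and bounded utilities, a local harmonic component has a local effect on well-supported equilibria as long as $\varepsilon$ is large compared with the growth rate $\lambda$. For two-action pairwise-separable games the critical accuracy is $(1/2+o(1))\lambda$. These are games whose decomposition creates no hidden links, so no sharper description of the graphs of the components can remove the obstruction.

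Three questions remain open: the exact value of $\varepsilon^*(\lambda)$ at fixed $\lambda$, the constant for general graphical games, which we place between $1/2$ and $1$, and the threshold for approximate equilibria that are not well-supported.
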